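# Learning Optimal Partitions for Parallel Markov Chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to spread a Markov chain Monte Carlo (MCMC) computation over several cores is to partition the state space and confine one chain to each part. Basse, Pillai and Smith learn the partition by spectral clustering of $N$ points taken from runs of length $T$. They prove that it converges to the spectral clustering limit when that limit is unique and $N^{2+2\gamma}/T\to0$. We first remove the condition relating $N$ and $T$. The limit, however, need not minimize their efficiency criterion, which is a weighted sum of the relaxation times of the restricted chains. Our main result is a partitioning step that converges to the optimum of this criterion. From any current partition, $O(\varepsilon^{-4})$ steps of the chains give a partition that is within $\varepsilon$ of the best measurable partition with non-negligible parts, once a set of mass $\varepsilon$ is ignored. The bound does not depend on the dimension and needs no smoothness, eigengap or uniqueness. Finally, we show that the exponent $4$ is optimal and that the exceptional set cannot be avoided.

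## 1 INTRODUCTION

Partitioning the state space can make parallel MCMC far more efficient than running independent copies of one chain. The gain depends on the partition, which has to be learned from the sampler's own output. Basse, Pillai and Smith (2016), henceforth BPS, identify the quantity that a partition should minimize (their Equation (9)), replace it by a cut objective, and approximate that by spectral clustering. Their Theorem 5.3, on convergence of partitions, concerns this last surrogate. It leaves open whether the original objective can be optimized from a sample, and how large the sample must be.

Related work falls into three groups: (i) *consistency* of spectral methods, (ii) partitions of a *known* chain and (iii) *cut values* estimated from samples. The first includes Ben-David et al. (2006) and von Luxburg et al. (2008) for independent samples and continuous kernels, Diao et al. (2016) for measurable kernels, and Adamczak and Bednorz (2015) for eigenvalues computed from Markov chain samples. These results do not say how well the chains on the resulting parts mix. In the second group, Oveis Gharan and Trevisan (2014) find parts of large inner conductance, losing factors polynomial in the number of parts. Choi and Wang (2026) and Park (2026) design partitions for related samplers. The third group begins with Goldreich et al. (1998). The number of vertices needed to estimate a maximum cut was long bounded by $O(\varepsilon^{-4})$ (Rudelson and Vershynin, 2007; Mathieu and Schudy, 2008), and has recently been reduced to $O(\varepsilon^{-2})$ (Bender and Krauthgamer, 2026; He, 2026). A cut value is an average over pairs of points, whereas a spectral gap can be determined by a set of arbitrarily small mass. We know of no earlier sample size bound for optimizing the gaps of the parts.

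### 1.1 Our Contributions

Theorem 4.1 treats the algorithm of BPS itself. It replaces the condition $N^{2+2\gamma}/T\to0$ by $N\to\infty$, so that every simulated point may be used, and it allows any current partition.

Theorem 4.2, the main result, changes the partitioning step so that it converges to the optimum of the original objective, with an explicit rate and exponentially small failure probability. Theorem 4.5 gives a matching lower bound. The minimax rate is therefore $N^{-1/4}$, with no logarithmic factor, and the rate $N^{-1/2}$ now known for cuts is unattainable for gaps.

These two theorems concern sample size, since one step of our method is an exhaustive search on the sample. The other steps take polynomial time, and they carry the gaps of any balanced clustering of the sample over to the state space.

## 2 Intuition Behind the Objective

Let $\pi$ be the target on $\Omega$ and $Q$ the proposal kernel. Proposals outside $\Omega$ are rejected. We keep the standing assumption of BPS.

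**Assumptions 2.1.** The set $\Omega\subset\mathbb R^d$ is bounded, and $\pi$ and $Q(x,\cdot)$ have measurable densities satisfying $0<c_0<\rho(y),q(x,y)<C_0$ for all $x,y\in\Omega$.

Put $b=C_0/c_0$ and
$$k(x,y)=\min\Big\{\frac{q(x,y)}{\rho(y)},\frac{q(y,x)}{\rho(x)}\Big\}\in[1/b,b]\quad(x\ne y),\qquad k(x,x)=b.$$
The Metropolis–Hastings chain restricted to a set $A$ jumps from $x$ into $dy\subset A$ with probability $k(x,y)\pi(dy)$. Let $\operatorname{gap}(A)$ be one minus the top of its spectrum on mean-zero functions. BPS use the absolute gap. The two agree for lazy chains, and the one-sided gap is the one that governs asymptotic variance.

Given a partition $\mathcal P=(\Omega_1,\dots,\Omega_n)$ with weights $w_i=\pi(\Omega_i)$, we estimate $\pi(h)$ by $\hat h=\sum_iw_i\hat h_i$, where $\hat h_i$ is the average of $h$ over $T$ steps of the $i$th chain. Then
$$\lim_{T\to\infty}T\operatorname{Var}[\hat h]\le2\sum_i\frac{w_i}{\operatorname{gap}(\Omega_i)}\,\pi(h^2\mathbf 1_{\Omega_i}).\tag{1}$$
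This leads to the objective of BPS,
$$J(\Omega_1,\dots,\Omega_n)=\sum_i\frac{\pi(\Omega_i)}{\operatorname{gap}(\Omega_i)},$$
which we take to be infinite if a part is null.

We will need $J$ for empirical measures as well. For a bounded symmetric kernel $W$ and a finite signed measure $\nu$, write $W\nu(x)=\int W(x,y)\nu(dy)$ and $W[\nu]=\iint W\,d\nu\,d\nu$. For $\nu\ge0$ let
$$\mathcal E^W_\nu(g)=\tfrac12\iint W(x,y)(g(x)-g(y))^2\,\nu(dx)\nu(dy)=\nu(g^2\,W\nu)-W[g\nu],$$
$$\theta(\nu)=\max\{\theta\le b:\ \mathcal E_\nu^{k-\theta}(g)\ge0\text{ for all }g\in L^2(\nu)\}\in[1/b,b].$$
Write $\theta(A)=\theta(\pi|_A)$, where the restriction is not normalized. The variational formula for the gap gives $\operatorname{gap}(A)=\pi(A)\theta(A)$, so that $J=\sum_i1/\theta(\Omega_i)$.

Two facts will be used repeatedly. First, if $\nu$ is a restriction of $\pi$ or of an empirical measure, then
$$(k-\theta(\nu))\nu\ge0\qquad\nu\text{-almost everywhere}.\tag{2}$$
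For an empirical measure, test with the indicator of an atom and use $k(x,x)=b$. For $\pi$, test with indicators of small sets, for which $W[g\nu]$ is of second order in the mass. Second, for $\theta\le b$ and $\delta\ge0$, centering $g$ shows that
$$\mathcal E_\nu^{k-\theta}(g)\ge-\delta\,\nu(g^2)\ \text{ for all }g\quad\Longrightarrow\quad\theta(\nu)\ge\theta-\delta/\nu(\Omega).\tag{3}$$

By (2), a part is only as good as its worst connected points. Spectral clustering does not take this into account.

**Example 2.2** (The Spectral Limit Is Not Optimal). Let $\pi$ be uniform on $[0,1]$, and let $s=\pm1$ on the two halves. Let $B$ have measure $1/20$ in each half, and set $r=1/100$ on $B$ and $r=1$ elsewhere. Take
$$q(x,y)=\tfrac12\min\{r(x),r(y)\}\big(1+\tfrac14s(x)s(y)\big).$$
The normalized similarity operator is a tensor product of two factors of rank two. Their second eigenvalues are $1/4$ (for $s$) and less than $1/10$ (for $r$). Spectral clustering with $n=2$ therefore converges to the two halves. Both meet $B$, so (2) gives $J\ge320$. Any bisection with $B$ inside one part has $J\le800/3+8/3<270$.

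Fix $0<\omega\le1/n$, and let $J^*_\omega$ be the infimum of $J$ over all measurable partitions whose weights are at least $\omega$. As $\omega\downarrow0$, this decreases to the unconstrained infimum. We call a partition **$\varepsilon$-optimal** if some set $B$ satisfies
$$\pi(B)\le\varepsilon,\qquad J(\Omega_1\setminus B,\dots,\Omega_n\setminus B)\le J^*_\omega+\varepsilon.$$
The set $B$ appears only in the analysis and is never removed from the sampler. Corollary 4.3 shows that it has little effect on the variance, and Theorem 4.5 shows that it is needed.

Inequality (2) also suggests the rate. It is a constraint on every point, and enforcing it up to a tolerance $t$ requires a penalty with Lipschitz constant $1/t$. The sampling error of such a penalty is of order $1/(t\sqrt N)$, which equals $t$ when $t=N^{-1/4}$.

## 3 Methods

Algorithm 1 replaces the partitioning step of BPS. It evaluates $\rho$ and $q$ only pointwise, and it uses the bounds in Assumptions 2.1.

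> **Algorithm 1: OptimalPartition**
>
> **Input:** a current partition into $n$ parts of positive weight, $N$, $\omega$, and a tolerance $t$.
>
> 1. Run the restricted chains and collect points $X_1,\dots,X_N,Y_1,\dots,Y_N$.
> 2. Partition $X_1,\dots,X_N$ so as to minimize the empirical version of $J$.
> 3. Use $Y_1,\dots,Y_N$ to learn labeling rules $f_1,\dots,f_N$ on $\Omega$.
> 4. Combine these rules into a partition.
>
> **Output:** $\hat{\mathcal P}=(\hat\Omega_1,\dots,\hat\Omega_n)$, or the current partition if step 1 or 2 cannot be completed.

### 3.1 Collect Points

Run each chain for $T=\lceil4nbN\rceil$ steps. Then repeat the following $T$ times. Choose a chain uniformly at random and read its next unread transition. If it is a jump from $x$ to $y\neq x$, keep $y$ with probability $1/(b\,k(x,y))$. The first $2N$ points kept are $X_1,\dots,X_N,Y_1,\dots,Y_N$. This is the regeneration device of Mykland et al. (1995).

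### 3.2 Partition the Sample

Let $\hat\pi=N^{-1}\sum_j\delta_{X_j}$. A labeling $\sigma\in\{1,\dots,n\}^N$ defines measures $\mu_i=N^{-1}\sum_{j:\sigma_j=i}\delta_{X_j}$ and numbers $\theta_i=\theta(\mu_i)$, each found by a matrix eigenvalue computation. Choose $\sigma$ to minimize $\sum_i1/\theta_i$ subject to $\mu_i(\Omega)\ge\omega/2$ for all $i$. Put
$$W_i=k-\theta_i,\qquad D_i=W_i\mu_i,\qquad R_i=D_i^++t.$$

### 3.3 Learn Labeling Rules

Regard $W_i(x,\cdot)$ as a vector in $L^2(\hat\pi)$. Let $\mathcal K$ be the convex set of *prices* $p=(U_i,\psi_i,\beta_i)_{i\le n}$ such that:

- $U_i$ is a positive semidefinite operator on $L^2(\hat\pi)$ with Hilbert–Schmidt norm at most $1/t$;
- $\psi_i\in L^2(\hat\pi)$ satisfies $0\le\psi_i\le1/t$ and $\hat\pi(\psi_i)\le1$;
- $0\le\beta_i\le1$.

In the Hilbert space containing $\mathcal K$, let $\Psi_0=0$. For $i\ge1$, let $\Psi_i(x)$ have $i$th block
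$$\Big(\frac{t}{R_i(x)}\,W_i(x,\cdot)\otimes W_i(x,\cdot),\ -W_i(x,\cdot),\ -1\Big)$$
and all other blocks zero. The cost of giving label $i$ to $x$ is
$$c_0(x;p)=1,\qquad c_i(x;p)=\langle p,\Psi_i(x)\rangle+D_i^-(x)/t\quad(i\ge1).$$
Label $0$ marks points that fit nowhere. Let $m=N^{-1}\sum_j\Psi_{\sigma_j}(X_j)$ and $p_1=0$. For $s=1,\dots,N$ define
$$f_s(x)=\operatorname*{argmin}_{0\le i\le n}c_i(x;p_s),\qquad G_s=\Psi_{f_s(Y_s)}(Y_s)-m,\qquad p_{s+1}=\operatorname{Proj}_{\mathcal K}\Big(p_s+\frac{G_s}{t\sqrt N}\Big),$$
with ties going to the smallest label.

The update is online gradient ascent (Zinkevich, 2003). Imitating a subset of a sparse set by a subset of the whole space through duality is the idea of the dense model theorem (Reingold et al., 2008), and greedy extension of sample cuts appears in Mathieu and Schudy (2008). The features and penalty above are what allow spectral gaps to be preserved.

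### 3.4 Partition the State Space

Cover $\Omega$ by disjoint cubes of volume $1/(C_0N)$, so that each has mass at most $1/N$. For each cube, independently draw $s$ uniformly from $\{1,\dots,N\}$ and set $f=f_s$ on that cube. Casacuberta et al. (2026) use a similar derandomization. Return $\hat\Omega_1=\{f\le1\}$ and $\hat\Omega_i=\{f=i\}$ for $i\ge2$. Labeling a new point takes $N$ evaluations of $k$.

## 4 Convergence and Optimality

Assumptions 2.1 are in force throughout. The proofs follow the references, in the Supplementary Material.

### 4.1 Consistency

As in BPS, $d_\pi(\mathcal P,\mathcal P')$ is the probability that two independent draws from $\pi$ share a part in exactly one of the two partitions.

We begin with spectral clustering. BPS leave its limit informal, and we give it the usual meaning. Let $q$ be symmetric. Fix any current partition with positive weights and normalized restrictions $\pi_i$, and let $P=n^{-1}\sum_i\pi_i$. Let $M$ be the operator on $L^2(P)$ with kernel
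$$M(x,y)=q(x,y)\big/\sqrt{qP(x)\,qP(y)},$$
and let $\lambda_1\ge\lambda_2\ge\dots\ge0$ be its min–max eigenvalues. Assume $\lambda_n>\lambda_{n+1}$, so that the vector $e=(e_1,\dots,e_n)$ of leading orthonormal eigenfunctions is defined up to rotation. Put $z=e/|e|$. The limit class $\mathcal C(Q,P)$ consists of the partitions that minimize $\min_{a_1,\dots,a_n}\sum_i\int_{\Omega_i}|z-a_i|^2dP$.

The algorithm of BPS runs each chain for $T$ steps and draws $N$ of the points without replacement, with empirical measure $\hat P$. It computes $\hat M,\hat\lambda_l,\hat e_l$ with $\hat P$ in place of $P$. We read its out-of-sample extension with the normalizations that make it agree with the embedding on the sample: $\hat e_l=\hat M\hat e_l/\hat\lambda_l$ and $\hat z=\hat e/|\hat e|$. Each $x$ is assigned to the center nearest to $\hat z(x)$ in an optimal $k$-means solution for the sample.

**Theorem 4.1** (Spectral Clustering Without Thinning). *There is a constant $C$, independent of $N$ and $T$, such that for all $N\le nT$ some random orthogonal matrix $O$ satisfies $\mathbb E\int|O\hat z-z|^2dP\le C/N$. The partition $\mathcal P_{N,T}$ returned by spectral clustering satisfies*
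$$d_\pi\big(\mathcal P_{N,T},\mathcal C(Q,P)\big)\to0\quad\text{in probability as }N\to\infty,$$
*for every choice of $T\ge N/n$.*

Theorem 5.3 of BPS is the case in which $\mathcal C(Q,P)$ has a single element and $N^{2+2\gamma}/T\to0$. We now turn to Algorithm 1, which needs neither symmetry of $q$ nor an eigengap.

**Theorem 4.2** (Convergence to an Optimal Partition). *There is a constant $C=C(b,n,\omega)$ with the following property. Let $0<t\le\omega/12$, and run Algorithm 1 from any current partition and any starting points. With probability at least $1-Ce^{-Nt^4/C}$, there is a set $B$ with $\pi(B)\le(2n+1)t$ such that*

*(a) $\pi(\hat\Omega_i\setminus B)\ge\omega/2-3t$ and $\theta(\hat\Omega_i\setminus B)\ge\theta_i-Ct$ for every $i$;*

*(b) $\sum_i1/\theta_i\le J^*_\omega+Ct$;*

*(c) $\hat{\mathcal P}$ is $Ct$-optimal.*

*Part (a) remains true if step 2 uses any labeling of $X_1,\dots,X_N$, computed from these points, with all $\mu_i(\Omega)\ge\omega/2$.*

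Thus $T=O(\varepsilon^{-4}\log(2/\delta))$ steps give an $\varepsilon$-optimal partition with probability $1-\delta$. The sampler on $\hat{\mathcal P}$, with nothing deleted, then nearly obeys (1) with the coefficients computed from the sample.

**Corollary 4.3.** *On the event of Theorem 4.2, the estimator built on $\hat{\mathcal P}$ satisfies, simultaneously for all bounded $h$,*
$$\lim_{T\to\infty}T\operatorname{Var}[\hat h]\le2\sum_i\theta_i^{-1}\pi(h^2\mathbf 1_{\hat\Omega_i})+Ct\|h\|_\infty^2.$$

If the optimum is unique, the partitions themselves converge. A *soft partition* is a family of functions $\chi_i\ge0$ with $\sum_i\chi_i=1$. Its weights are $\pi(\chi_i)$, and its objective is $J=\sum_i1/\theta(\chi_i\pi)$.

**Corollary 4.4.** *Suppose that a partition $\mathcal P^*$ is, up to labels and null sets, the only soft partition with weights at least $\omega/2$ and $J\le J^*_\omega$. With $t=N^{-1/5}$, we have $d_\pi(\hat{\mathcal P},\mathcal P^*)\to0$ almost surely.*

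### 4.2 Sample Size

A *procedure of size $N$* receives $N$ independent draws from $\pi$ and independent auxiliary randomness. It labels each $x\in\Omega$ by a measurable function of this randomness, of $x$ and the $N$ draws, and of the values of $\rho$ and $q$ at these $N+1$ points. Its running time is unrestricted. Steps 2–4 of Algorithm 1 form a procedure of size $2N$.

**Theorem 4.5** (Lower Bounds). *Let $n=2$, $\omega\le1/3$, $\Omega=[0,1)^2$, $c_0=1/50$ and $C_0=2$. There is an absolute constant $\kappa>0$ such that, for every $N$ and every procedure of size $N$:*

*(a) on some instance, with probability at least $1/3$, the output is not $\kappa N^{-1/4}$-optimal;*

*(b) on some instance, with probability at least $1/3$, the output has $J\ge J^*_\omega+1$.*

In these instances $\pi$ is uniform and $q\le1/2$, so a Metropolis–Hastings step can be simulated from one draw. Running chains therefore cannot improve the rate.

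## References

R. Adamczak and W. Bednorz. Some remarks on MCMC estimation of spectra of integral operators. *Bernoulli*, 21, 2015.

G. W. Basse, N. Pillai and A. Smith. Parallel Markov chain Monte Carlo via spectral clustering. arXiv:1605.09454, 2016.

S. Ben-David, U. von Luxburg and D. Pál. A sober look at clustering stability. *COLT*, 2006.

I. Bender and R. Krauthgamer. Optimal sample complexity for Max-Cut. arXiv:2611.03205, 2026.

S. Casacuberta, P. Gopalan, V. Kanade, O. Reingold, K. Stavropoulos and P. Tankala. Agnostic learning by imitating. arXiv:2611.05346, 2026.

M. C. H. Choi and Y. Wang. Spectral partitioning for $k$-block averaging kernels of finite Markov chains. arXiv:2608.21466, 2026.

P. Diao, D. Guillot, A. Khare and B. Rajaratnam. Model-free consistency of graph partitioning. arXiv:1608.03860, 2016.

R. G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. *Proc. Amer. Math. Soc.*, 17, 1966.

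O. Goldreich, S. Goldwasser and D. Ron. Property testing and its connection to learning and approximation. *J. ACM*, 45, 1998.

S. He. Testing MAX-CUT in the adjacency matrix model: tight non-adaptive bounds and a cubic adaptive lower bound. arXiv:2611.00682, 2026.

C. Mathieu and W. Schudy. Yet another algorithm for dense max cut: go greedy. *SODA*, 2008.

A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

P. Mykland, L. Tierney and B. Yu. Regeneration in Markov chain samplers. *J. Amer. Statist. Assoc.*, 90, 1995.

S. Oveis Gharan and L. Trevisan. Partitioning into expanders. *SODA*, 2014.

J. Park. Modular Markov chain Monte Carlo with application to multimodal sampling. arXiv:2605.01198, 2026.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22, 1994.

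O. Reingold, L. Trevisan, M. Tulsiani and S. Vadhan. Dense subsets of pseudorandom sets. *FOCS*, 2008.

M. Rudelson and R. Vershynin. Sampling from large matrices: an approach through geometric functional analysis. *J. ACM*, 54, 2007.

U. von Luxburg, M. Belkin and O. Bousquet. Consistency of spectral clustering. *Ann. Statist.*, 36, 2008.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

# Supplementary Material

## A Proof of Theorem 4.1

In this section constants may depend on the instance and the current partition. The proof only requires a bounded number of sample points at a time to be nearly independent.

**Moments.** Fix $r$. The chain labels and times $t_1,\dots,t_r$ of $r$ distinct members of the subsample are within $O(1/T)$ in total variation of independent uniform choices. The $i$th kernel dominates $(w_i/b)\pi_i$. Put $\alpha=1-\min_iw_i/b$. Given the labels and times, the law of the $r$ points is within $\sum_l\alpha^{t_l}+\sum_{l\ne l'}\alpha^{|t_l-t_{l'}|}$ of the product of their stationary laws. Averaging, their law is within $O(1/T)=O(1/N)$ of $P^{\otimes r}$.

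It follows that, for every bounded measurable $F$ on $\Omega^{r+1}$,
$$\mathbb E\int\Big(\int F(x,\cdot)\,d(\hat P^{\otimes r}-P^{\otimes r})\Big)^2(P+\hat P)(dx)\le C/N.\tag{4}$$
To see this, expand the square. Tuples with a repeated index make up a fraction $O(1/N)$ of the terms, and every other term has expectation $O(1/N)$.

Choose versions with $e_l=Me_l/\lambda_l$ everywhere. These are bounded, and $e_1\propto\sqrt{qP}$ is bounded away from zero. Also
$$|\hat M(x,y)-M(x,y)|\le C|q\hat P-qP|(x)+C|q\hat P-qP|(y).$$
By (4), there is a random variable $\epsilon$ with $\mathbb E\epsilon^2\le C/N$ that bounds $\|\hat P(ee^\top)-I\|$ and the $L^2(P+\hat P)$ norms of $q\hat P-qP$ and of each $\hat Me_l-\lambda_le_l$. Outside an event of probability $C/N$, $\epsilon$ is smaller than any prescribed constant.

**The remaining spectrum.** Fix $\lambda_{n+1}<\lambda<\lambda'<\lambda_n$. Let $M'=M-\sum_{l\le n}\lambda_le_l\otimes e_l$, whose kernel is bounded by some $L$. The polynomial
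$$u(y)=(y/\lambda)^2\big((y+L)/(\lambda+L)\big)^{2s}$$
is nonnegative, and is at least $1$ on $[\lambda,\infty)$. Fix $s$ so large that $\operatorname{tr}u(M')<1/2$ on $L^2(P)$.

Traces of powers of order at least two are integrals of bounded cyclic products. By (4), the corresponding trace on $L^2(\hat P)$ is below $1$ outside an event of probability $C/N$. The kernel $M'$ then has no eigenvalue above $\lambda$ on $L^2(\hat P)$. Adding back the rank $n$ part and the perturbation $\hat M-M$, of norm at most $C\epsilon$, shows that $\hat M$ has at most $n$ eigenvalues above $\lambda'$.

**The embedding.** Let $\Pi$ be the spectral projection for those eigenvalues. Then $\|e_l-\Pi e_l\|_{L^2(\hat P)}\le\epsilon/(\lambda_n-\lambda')$. The Gram matrix $\Gamma$ of $\Pi e$ is thus within $C\epsilon$ of $I$, and $\Pi$ has rank $n$. The orthonormal basis $\tilde e=\Gamma^{-1/2}\Pi e$ equals $O\hat e$ on the sample for an orthogonal $O$, and is within $C\epsilon$ of $e$ in $L^2(\hat P)$.

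On all of $\Omega$ we have $O\hat e=\Lambda^{-1}\hat M\tilde e$, where $\Lambda=\hat P(\tilde e(\hat M\tilde e)^\top)$ is within $C\epsilon$ of $\operatorname{diag}(\lambda_l)$. Since $\hat M$ has a bounded kernel, $\|O\hat e-e\|_{L^2(P+\hat P)}\le C\epsilon$. Now $|O\hat z-z|\le2|O\hat e-e|/|e|$, and $|O\hat z-z|\le2$ on the exceptional events. Hence $\mathbb E\int|O\hat z-z|^2d(P+\hat P)\le C/N$.

**The partition.** For centers $a=(a_1,\dots,a_n)$ in the unit ball, put $\ell_a(y)=\min_i|y-a_i|^2$. This is Lipschitz in $a$ and $y$. A finite net, (4) and the last bound show that both $P\ell_a(O\hat z)$ and $\hat P\ell_a(O\hat z)$ converge in probability to $P\ell_a(z)$, uniformly in $a$. So the cost $\sum_i\int_{\Omega_i}|z-a_i|^2dP$ of the returned partition and its rotated centers converges in probability to the minimum.

Consider any deterministic sequence of partitions and centers whose cost tends to the minimum. Along a subsequence the centers converge to an optimal $a$, and the integral of $|z(x)-a_{\mathrm{label}(x)}|^2-\ell_a(z(x))$ tends to zero. Hence the $P$-mass of points not assigned to a nearest center of $a$ tends to zero. Reassigning those points gives a member of $\mathcal C(Q,P)$. Since $\pi\le nP$, the theorem follows. ∎

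## B Proof of Theorem 4.2

Here and in Section C, constants depend only on $b,n,\omega$. Call an event *likely* if it has probability at least $1-Ce^{-Nt^4/C}$. We may assume that $Nt^4$ exceeds any given constant, since otherwise the theorem is vacuous. We use four standard results.

- **Contraction** (Maurer, 2016). If $F_j:\mathbb R^r\to\mathbb R$ are $L$-Lipschitz and $\xi_j,\xi_{jl}$ are independent signs, then, for any class of $\mathbb R^r$-valued functions, $\mathbb E\sup_\varphi\sum_j\xi_jF_j(\varphi(x_j))\le\sqrt2L\,\mathbb E\sup_\varphi\sum_{j,l}\xi_{jl}\varphi_l(x_j)$.
- **Bounded differences** (McDiarmid, 1989). If changing one of $N$ independent inputs changes $Z$ by at most $a$, then $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2Na^2/8}$.
- **Martingales** (Pinelis, 1994). A sum of Hilbert space valued martingale differences with norms at most $a_s$ has norm above $u$ with probability at most $2\exp(-u^2/(2\sum_sa_s^2))$.
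- **Factorization** (Douglas, 1966). If bounded Hilbert space operators satisfy $AA^*\preceq BB^*$, then $A=BV$ with $\|V\|\le1$.

In each reading of Section 3.1, given the past, a point in $dy$ is kept with probability $\pi(dy)/(nb)$. The number of points kept is therefore binomial with mean at least $4N$, and is below $2N$ with probability at most $e^{-N/2}$. Given this number, the points are independent with law $\pi$. We treat $X_j$ and $Y_j$ as such from now on.

### B.1 A Uniform Deviation Bound

Let $v(x)=(1,k(x,\cdot),k(x,\cdot))\in\mathbb R\oplus L^2(\hat\pi)\oplus L^2(\pi)$, and define the random class
$$\mathcal F=\{x\mapsto\langle U,v(x)\otimes v(x)\rangle:\ \|U\|\le1\}.$$
It contains $\langle u,v\rangle$ and $\langle u,v\rangle^2$ whenever $\|u\|\le1$. The next lemma uses symmetrization and contraction, as Rudelson and Vershynin (2007) do for random submatrices.

**Lemma B.1.** *Let $F:\Omega\times\mathbb R^r\to\mathbb R$ be nonrandom and measurable, with $F(x,0)=0$ and $F(x,\cdot)$ $L$-Lipschitz. Then*
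$$\Delta=\sup_{\varphi\in\mathcal F^r}\Big|\int F(x,\varphi(x))\,(\hat\pi-\pi)(dx)\Big|$$
*satisfies $\mathbb P[\Delta>u]\le C'e^{-Nu^2/C'}$, where $C'=C'(b,L,r)$.*

*Proof.* Take an independent sample $X'_1,\dots,X'_N$ with empirical measure $\hat\pi'$. Append $k(x,\cdot)\in L^2(\hat\pi')$ to $v(x)$. This gives a vector $\tilde v(x)$ with $\|\tilde v\|^2\le4b^2$ and a class $\tilde{\mathcal F}\supset\mathcal F$. Swapping $X_j$ and $X_j'$ permutes coordinates of $\tilde v$, so it leaves $\tilde{\mathcal F}$ unchanged. Jensen's inequality and random swaps give $\mathbb Ee^{\lambda\Delta}\le\mathbb Ee^{\lambda Z}$ for $\lambda>0$, where
$$Z=\sup_{\varphi\in\tilde{\mathcal F}^r}\Big|\frac1N\sum_j\xi_j\big(F(X_j,\varphi(X_j))-F(X_j',\varphi(X_j'))\big)\Big|.$$

Condition on both samples. For either one, $\mathbb E_\xi\|\sum_j\xi_j\tilde v(X_j)\otimes\tilde v(X_j)\|\le4b^2\sqrt N$. The process vanishes at $\varphi=0$, so removing the absolute value costs a factor of at most $2$. Contraction now gives $\mathbb E_\xi Z\le C'/\sqrt N$. Changing one sign changes $Z$ by at most $C'/N$. Hence $\mathbb Ee^{\lambda\Delta}\le\exp(C'\lambda/\sqrt N+C'\lambda^2/N)$, and Chernoff's bound finishes the proof. ∎

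For $0\le\theta\le b$, $g\in L^2(\pi)$ and $g'\in L^2(\hat\pi)$, put $\phi=(k-\theta)(g\pi-g'\hat\pi)$ and $S=\pi(g^2)+\hat\pi(g'^2)$. Then $\phi=\langle u,v\rangle$ with $\|u\|^2\le3b^2S$. By Lemma B.1, it is likely that all such $\phi$ satisfy
$$\pi(\phi^2)\le\hat\pi(\phi^2)+t^2S,\tag{5}$$
$$\pi((\phi-t)^+)\le\hat\pi((\phi-t)^+)+t^2\qquad\text{if }S\le2.\tag{6}$$

### B.2 Transferring a Spectral Gap

The next lemma compares two mutually singular measures. The weight $1/R$ is the one familiar from the Birman–Schwinger principle.

**Lemma B.2.** *Assume (5). Let $\mu$ and $\nu$ be, in either order, a restriction of $\pi$ and a restriction of $\hat\pi$. Put $W=k-\theta(\mu)$ and $R=(W\mu)^++t$. Suppose that*
$$\int\frac{(W(\psi\hat\pi))^2}{R}\,d(\nu-\mu)\le t\,\hat\pi(\psi^2)\qquad\text{for all }\psi\in L^2(\hat\pi).\tag{7}$$
*Then $W[g\nu]\le\nu((R+t)g^2)$ for all $g\in L^2(\nu)$.*

*Proof.* Define $A_\mu:L^2(R\mu)\to L^2(\hat\pi)$ by $A_\mu g=W(g\mu)$, and define $A_\nu$ likewise. Both adjoints send $\psi$ to $W(\psi\hat\pi)/R$. So (7) says that $A_\nu A_\nu^*\preceq A_\mu A_\mu^*+tI$.

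Apply factorization with $B(g',e)=A_\mu g'+\sqrt t\,e$. For each $g$ we obtain $g'$ and $e$ such that $\phi=W(g\nu-g'\mu)$ equals $\sqrt t\,e$ on the sample, and
$$\mu(Rg'^2)+\hat\pi(e^2)\le\nu(Rg^2).\tag{8}$$
Let $S=\nu(g^2)+\mu(g'^2)$. By (5), $(\mu+\nu)(\phi^2)\le2t\,\hat\pi(e^2)+t^2S$. Since $W$ is symmetric,
$$W[g\nu]-W[g'\mu]=\nu(g\phi)+\mu(g'\phi)\le\frac t2S+\frac{(\mu+\nu)(\phi^2)}{2t}\le tS+\hat\pi(e^2).$$
Finally, $\mathcal E^W_\mu\ge0$ gives $W[g'\mu]\le\mu((R-t)g'^2)$. Add the last two inequalities and use (8). ∎

### B.3 Proof of Part (b)

Fix a partition with weights at least $\omega$ and $J\le J_\omega^*+t$. Let $A$ be one of its parts, and take $\mu=\pi|_A$ and $\nu=\hat\pi|_A$ in Lemma B.2. The function $t\mathbf 1_A/R$ is nonrandom and lies in $[0,1]$. Also $(W(\psi\hat\pi))^2\in C\mathcal F$ for unit vectors $\psi$. Lemma B.1, with $F(x,y)=Ct\mathbf 1_A(x)y/R(x)$ and $u=t^2$, shows that (7) is likely.

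Apply Hoeffding's inequality conditionally on each $X_j$. It gives $W\nu(X_j)\ge W\mu(X_j)-t$ for all $j$, outside an event of probability $CNe^{-Nt^2/C}$. This is likely because $Nt^2\ge\sqrt N$. It is also likely that $\nu(\Omega)\ge\omega/2$.

By (2), almost surely $W\mu(X_j)\ge0$ whenever $X_j\in A$. Hence $R+t\le W\nu+3t$ on the support of $\nu$. Lemma B.2 and (3) now give $\theta(\nu)\ge\theta(A)-6t/\omega$.

The fixed partition thus induces an admissible labeling with empirical objective at most $J^*_\omega+Ct$. The minimizing labeling does at least as well. ∎

### B.4 Proof of Parts (a) and (c)

**Step 1: the minimal cost generalizes.** For $p\in\mathcal K$ put
$$V_i(x)=t\langle U_i,W_i(x,\cdot)^{\otimes2}\rangle,\qquad H_i(x)=t\big(\hat\pi(\psi_iW_i(x,\cdot))+\beta_i\big).$$
For every labeling and every price, $V_i$, $D_i$ and $H_i$ belong to $C\mathcal F$. Moreover $V_i\ge0$, $H_i\le(b+1)t$, and
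$$c_i=\frac{V_i}{D_i^++t}+\frac{D_i^--H_i}{t}.\tag{9}$$

Since $c_0=1$, truncating the first term of (9) at $b+2$ does not change $\min_{i\ge0}c_i$. The map $(V,D)\mapsto\min\{b+2,V^+/(D^++t)\}$ is $(b+3)/t$-Lipschitz. So $t\min_{i\ge0}c_i$ is a fixed $C$-Lipschitz function of $(V_i,D_i,H_i)_{i\le n}$ that vanishes at zero. By Lemma B.1, it is likely that for all $p\in\mathcal K$,
$$\int\min_ic_i(x;p)\,\pi(dx)\le\frac1N\sum_jc_{\sigma_j}(X_j;p)+\frac t4=\langle p,m\rangle+\frac t4.\tag{10}$$
The equality holds because $D_{\sigma_j}(X_j)\ge0$ by (2).

**Step 2: the learned rule is cheap at every price.** Condition on $X_1,\dots,X_N$. We have $\|\Psi_i\|\le C$, and $\|p\|\le C/t$ on $\mathcal K$. With $\alpha=1/(t\sqrt N)$, the projection gives
$$\|p_{s+1}-p\|^2\le\|p_s-p\|^2-2\alpha\langle p-p_s,G_s\rangle+\alpha^2\|G_s\|^2.$$
Summing over $s$ yields $N^{-1}\sum_s\langle p-p_s,G_s\rangle\le C/(t\sqrt N)\le t/4$ for all $p\in\mathcal K$.

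Let $\bar G_s=\int\Psi_{f_s(x)}(x)\,\pi(dx)-m$, the conditional mean of $G_s$ given $Y_1,\dots,Y_{s-1}$. Apply the martingale bound to $\sum_s(G_s-\bar G_s)$ and to $\sum_s\langle tp_s,G_s-\bar G_s\rangle$, both at level $Nt^2/C$. It follows that, likely,
$$\frac1N\sum_s\langle p-p_s,\bar G_s\rangle\le\frac t2\qquad\text{for all }p\in\mathcal K.$$
Inequality (10) at $p_s$, with the nonnegative terms $D_i^-/t$ dropped, gives $\pi(f_s=0)+\langle p_s,\bar G_s\rangle\le t/4$. Therefore
$$\frac1N\sum_s\big(\pi(f_s=0)+\langle p,\bar G_s\rangle\big)\le\frac{3t}4\qquad\text{for all }p\in\mathcal K.$$

Given $f_1,\dots,f_N$, the vector $\int(\mathbf 1_{f(x)=0},\Psi_{f(x)}(x))\,\pi(dx)$ is a sum of independent contributions from the cubes. Their norms are at most $C$ times the masses of the cubes, and the squares of these masses sum to at most $1/N$. Its mean is the average of the same vector over $f_1,\dots,f_N$, and it is likely within $t^2/C$ of that mean. Writing $\nu_i=\pi|_{\{f=i\}}$, we conclude that, likely,
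$$\pi(f=0)+\Big\langle p,\sum_{i=1}^n\int\Psi_i\,d(\nu_i-\mu_i)\Big\rangle\le t\qquad\text{for all }p\in\mathcal K.\tag{11}$$

**Step 3: consequences for each part.** Assume (5), (6) and (11), and fix $i$. We choose prices with at most one nonzero component.

- The choice $p=0$ gives $\pi(f=0)\le t$.
- The choice $\beta_i=1$ gives $\nu_i(\Omega)\ge\mu_i(\Omega)-t$.
- The choice $U_i=\psi\otimes\psi/t$, for unit vectors $\psi$, gives (7) for $\mu_i$ and $\nu_i$.
- With $\phi_i=W_i(\mu_i-\nu_i)$, we get $\hat\pi(\psi_i\phi_i)\le t$ for every admissible $\psi_i$.

Let $E=\{\phi_i>t\}$. If $\hat\pi(E)\ge t$, then $\psi_i=\mathbf 1_E/\hat\pi(E)$ contradicts the last item. So $\hat\pi(E)<t$. Then $\psi_i=\mathbf 1_E/t$ is admissible, and $\hat\pi(\phi_i\mathbf 1_E)\le t^2$. By (6), $\pi((\phi_i-t)^+)\le2t^2$, and hence $\pi(\phi_i>2t)\le2t$.

Let $A_i=\{f=i,\ \phi_i\le2t\}$ and $B=\Omega\setminus\bigcup_iA_i$. Then $\hat\Omega_i\setminus B=A_i$, and
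$$\pi(B)\le(2n+1)t,\qquad\pi(A_i)\ge\omega/2-3t\ge\omega/4.$$
A point labeled $i$ has $c_i\le c_0=1$ at some price, so (9) gives $D_i^-\le(b+2)t$ there. With $\nu_i'=\pi|_{A_i}$, it follows that on $A_i$,
$$R_i+t\le D_i+(b+4)t\le W_i\nu_i+(b+6)t\le W_i\nu_i'+9bt.$$

Lemma B.2, applied to functions supported on $A_i$, gives $\mathcal E^{W_i}_{\nu_i'}(g)\ge-9bt\,\nu_i'(g^2)$. By (3), $\theta(A_i)\ge\theta_i-36bt/\omega$. This proves (a), without using the optimality of $\sigma$. Part (c) follows from (a) and (b), because $1/\theta$ is $b^2$-Lipschitz on $[1/b,b]$. ∎

## C Proofs of the Corollaries

**Corollary 4.3.** Let $A=\hat\Omega_i$ and $A'=A\setminus B$. Let $K$ be the chain restricted to $A$, and let $K'$ be the kernel on $A$ that also rejects jumps into $B$. Their stationary laws are the normalized restrictions $\pi_A$ and $\pi_{A'}$. Write $\Pi$ and $\Pi'$ for the corresponding averaging operators.

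On bounded functions, $\|K-K'\|+\|\Pi-\Pi'\|\le Ct$. Both kernels dominate $\frac{\omega}{4b}\pi_{A'}$, so $Z=(I-K+\Pi)^{-1}$ and its analogue $Z'$ have norm at most $C$. The resolvent identity gives $\|Z-Z'\|\le Ct$.

The asymptotic variance of $h$ under $K$ is $2\pi_A(hZh)-\pi_A(h^2)-\pi_A(h)^2$. It therefore differs from that under $K'$ by at most $Ct\|h\|_\infty^2$. The latter, multiplied by $\pi(A')^2$, is at most $2\pi(h^2\mathbf 1_{A'})/\theta(A')$. Sum over $i$ and apply Theorem 4.2(a). ∎

**Corollary 4.4.** By the Borel–Cantelli lemma, almost surely the conclusions of Theorem 4.2 hold for all large $N$. From any subsequence, extract one along which $\mathbf 1_{\hat\Omega_i\setminus B}\to\chi_i$ weakly in $L^2(\pi)$ and $\theta(\hat\Omega_i\setminus B)\to\bar\theta_i$. Then $\chi$ is a soft partition with weights at least $\omega/2$, and $\sum_i1/\bar\theta_i\le J^*_\omega$.

Bounded kernels define compact operators. So for bounded $g$ we may pass to the limit and obtain $\mathcal E^{k-\bar\theta_i}_{\chi_i\pi}(g)\ge0$. Hence $\theta(\chi_i\pi)\ge\bar\theta_i$, and $\chi$ is $\mathcal P^*$ up to labels. Weak convergence of indicators to an indicator implies convergence in $L^1(\pi)$, which gives convergence in $d_\pi$. ∎

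## D Proof of Theorem 4.5

### D.1 Hidden Types

In both constructions $\rho=1$, and each point has one of finitely many *types*, with masses $p(\tau)$. We specify a symmetric kernel $k$ on types with values in $[1/2,12]$ and take $q=k/24$. We compute $\theta$ and $J$ with $k$. The true value of $J$ is $24$ times larger, so it suffices to bound the excess in these units.

Let $\tau_0$ map $[0,1)$ to the types and push Lebesgue measure to $p$. Cut $\Omega$ into $L$ equal vertical strips. In strip $l$, give $(x_1,x_2)$ the type $\tau_0(x_2+\xi_l\bmod1)$, where the shifts $\xi_l$ are independent and uniform. The type masses are exactly $p$. With probability tending to one as $L\to\infty$, the sample points lie in distinct strips. Their types are then independent with law $p$, and independent of their locations.

Given the data, the label of $x$ is a function of $x$ and its type. Let $f(\tau)$ be the area of the set of $x$ that would receive label $1$ if they had type $\tau$. This is a function of the data. Strips containing no sample point contribute independently, so Chebyshev's inequality gives
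$$\sum_\tau\big|\pi(\hat\Omega_1\cap\{\text{type }\tau\})-p(\tau)f(\tau)\big|\to0\quad\text{in probability as }L\to\infty.\tag{12}$$
It suffices to bound the failure probability averaged over the random instance.

### D.2 Proof of Part (a)

We follow Assouad's method, showing that a good partition reveals most of about $\sqrt N$ hidden signs. Let $m$ be the least odd integer above $10^6\sqrt N$. For $u$ uniform on $\{\pm1\}^m$, set
$$\eta=\frac1m\mathbb E\Big|\sum_ju_j\Big|\in\big[(3m)^{-1/2},m^{-1/2}\big],\qquad\delta=\frac{\eta}{5000}.$$
The bounds on $\eta$ follow from the second and fourth moments. Thus $\delta\ge\kappa N^{-1/4}$ for an absolute $\kappa>0$.

Draw $z$ uniformly from $\{\pm1\}^m$. The types are:

- two single types $\mathsf G$ and $\mathsf Z$, each of mass $1/6$;
- a group $\mathsf U$ of equally likely types $u\in\{\pm1\}^m$, of total mass $1/3$;
- a group $\mathsf F$ of types $(j,s)$, for $j\le m$ and $s=\pm1$, with $p(j,s)=(1+\eta sz_j)/(6m)$.

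Set $k(\mathsf G,\mathsf Z)=1/2$, and $k(\mathsf G,\tau)=1$ for all other $\tau$. On the remaining pairs set $k=10+W$, where $W$ is given by

| $W$ | $\mathsf Z$ | $(j',s')$ | $u'$ |
|---|---|---|---|
| $\mathsf Z$ | $-1-\eta$ | $1$ | $0$ |
| $(j,s)$ | $1$ | $-1$ | $su'_j$ |
| $u$ | $0$ | $s'u_{j'}$ | $1$ |

**Step 1: a good partition exists.** Let $A$ consist of $\mathsf Z$, the types $(j,z_j)$, and $\mathsf S=\{u:z\cdot u>0\}$. Its mass is $1/2+\eta/6$. On its complement $k\ge1$, so $\theta(A^c)\ge1$.

Let $\nu=\pi|_A$. Then $\nu(\mathsf Z)=\nu(\mathsf S)=1/6$, $\nu(\mathsf F)=(1+\eta)/6$, and $\nu(u_j\mathbf 1_{\mathsf S})=z_j\eta/6$. It follows that $W\nu=0$ on $A\setminus\mathsf S$ and $W\nu\ge1/6$ on $\mathsf S$.

Given $g$, subtract a constant so that $\nu(g\mathbf 1_{\mathsf S})=0$. Put $x^2=\nu(g^2\mathbf 1_{\mathsf F})$ and $y^2=\nu(g^2\mathbf 1_{\mathsf S})$. The kernel $W$ is negative semidefinite on $\mathsf Z\cup\mathsf F$. The functions $u_j\mathbf 1_{\mathsf U}$ are orthogonal in $L^2(\pi)$, with squared norm $1/3$. The inequalities of Cauchy–Schwarz and Bessel give
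$$W[g\nu]\le2\sum_jz_j\,\nu(g\mathbf 1_{(j,z_j)})\,\nu(gu_j\mathbf 1_{\mathsf S})\le\frac{2xy}{3\sqrt m}.$$
Therefore
$$\mathcal E^W_\nu(g)\ge\frac{y^2}6-\frac{2xy}{3\sqrt m}\ge-\frac{2x^2}{3m}.$$
Pairs in $\mathsf F\times\mathsf S$ alone give $\mathcal E^1_\nu(g)\ge x^2/6$. Hence $\theta(A)\ge10-4/m$, and
$$J^*_\omega\le1.1+\frac1{20m}\le1.1+\delta.$$

**Step 2: structure of good partitions.** Relabel the output so that $f(\mathsf G)\le1/2$. Suppose that it is $\delta$-optimal and that the sum in (12) is at most $\delta$. Let $A_i=\hat\Omega_i\setminus B$, so that
$$1/\theta(A_1)+1/\theta(A_2)\le1.1+2\delta.$$
By (2), any set meeting $\mathsf G$ in positive mass has $\theta\le1$. The set $A_2$ does, so $A_1$ does not.

Let $\zeta=\pi(A_2\cap\mathsf Z)$. Applying (2) on $\mathsf G$ gives $1/\theta(A_2)\ge1+\zeta/2$. Write $\theta(A_1)=10+a$, where $|a|\le2$. By convexity, $1/\theta(A_1)\ge1/10-a/100$. Therefore $a\ge50\zeta-200\delta$, and in particular $\zeta\le0.04+4\delta$.

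Now let $\nu=\pi|_{A_1}$. We have $\nu(\mathsf Z)\ge1/6-\zeta-\delta\ge1/10$. By (2),
$$W\nu\ge a\,\nu(\Omega)\ge5\zeta-200\delta\qquad\text{almost everywhere on }A_1.\tag{13}$$
On $\mathsf Z$, the left side is $\nu(\mathsf F)-(1+\eta)\nu(\mathsf Z)$. This yields
$$\nu(\mathsf F)\ge\frac{1+\eta}6-202\delta,\qquad\nu(\mathsf F)-\nu(\mathsf Z)\ge\frac\eta{10}-200\delta.\tag{14}$$
If type $(j,s)$ has positive mass in $A_1$, then (13) and (14) give
$$s\,\nu(u_j\mathbf 1_{\mathsf U})\ge\eta/10-400\delta>0.$$
This cannot hold for both signs. So for each $j$ there is a sign $s_j$ such that type $(j,-s_j)$ has no mass in $A_1$.

**Step 3: recovering the signs.** Let $\hat z_j$ maximize $f(j,\cdot)$, and put $\varrho=m^{-1}\sum_jz_j\hat z_j$. Since the sum in (12) and $\pi(B)$ are each at most $\delta$,
$$\nu(\mathsf F)\le\sum_jp(j,s_j)f(j,s_j)+\delta,\qquad\sum_jp(j,-s_j)f(j,-s_j)\le2\delta.$$
If $s_j\ne\hat z_j$, the $j$th term of the first sum is at most twice that of the second. Otherwise it is at most $p(j,\hat z_j)$. Hence $\nu(\mathsf F)\le(1+\eta\varrho)/6+5\delta$. Together with (14), this forces $\varrho\ge1-1242/5000>3/4$.

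On the other hand, flipping $z_j$ changes $p$ by Kullback–Leibler divergence
$$\frac{\eta}{3m}\log\frac{1+\eta}{1-\eta}\le\frac1{m^2}.$$
Given that the sample points lie in distinct strips, Pinsker's inequality shows that $\mathbb E[z_j\hat z_j]\le\sqrt N/m\le10^{-6}$. Markov's inequality for $1+\varrho$ then gives $\mathbb P[\varrho>3/4]<0.6$. For large $L$, the output is therefore $\delta$-optimal with probability less than $2/3$. ∎

### D.3 Proof of Part (b)

Take common types $+,-$, each of mass $(1-\epsilon)/2$, and rare types $+',-'$, each of mass $\epsilon/2$. Let $k=1/2$ on pairs of opposite sign that include a rare type, and let $k=1$ otherwise. The partition by sign has $J=2$.

Let $\epsilon\to0$ and $L\to\infty$. With probability tending to one the sample has no rare point. The values of $q$ then do not distinguish $+$ from $-$, so $f(+)=f(-)$. By (12), the heavier part contains the two common types in equal amounts, up to $o(1)$.

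If that part contains rare points of positive mass, then (2) gives it $\theta\le3/4+o(1)$. If not, the other part contains both rare types. Since $k(+',\cdot)+k(-',\cdot)=3/2$, inequality (2) then gives the other part $\theta\le3/4$. Every set has $\theta\le1$, so in both cases $J\ge7/3-o(1)$. In the true units, the excess is at least $8-o(1)$. ∎
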